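# The Price of Exact Fusion in Adaptive Fused LASSO Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive fused LASSO should merge equal successive coefficients exactly, while estimating all $p$ coefficients with a squared error of order $p/n$. We determine how far these aims are compatible for quantile regression in a balanced one-way layout, with $p^2\le n$ and a smooth positive error density. We first show that the rate $p/n$ stated for the adaptive fused group LASSO quantile estimator fails under the tuning prescribed for its oracle properties. For scalar coefficients, we then consider $m$ successive reweightings. The weight of a difference may be any function of its earlier estimates, provided that large differences receive small weights and that the weight of a fused difference is not lowered. Exact fusion then multiplies the worst-case squared error by $p^{1/(3^m-1)}$, up to logarithms, as long as this factor is at least $\log^4p$. Explicit weights attain the bound. In this class, about $\log_3\log p$ reweightings are necessary and sufficient for a polylogarithmic loss.

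**Keywords:** quantile regression; adaptive fused LASSO; iterative reweighting; oracle properties; lower bound.

## 1 Introduction

When groups of explanatory variables have a natural order, one would like to know which successive groups have the same effect. The fused LASSO of Tibshirani et al. (2005) does this by penalizing successive differences. With the adaptive weights of Zou (2006), a difference is penalized heavily when its preliminary estimate is small. But many small differences can add up to a large one. Weights strong enough to merge a long run of equal coefficients may therefore also flatten a slow trend. This paper measures the resulting loss and asks how much of it better weights can avoid.

For quantile regression with a divergent number $p$ of groups, Ciuperca (2016) introduced the adaptive fused group LASSO. She stated the convergence rate $(p/n)^{1/2}$ with no condition on the successive differences. Ciuperca, Maciak and Wahl (2019) give rates and bounds on false detections when the number of true changes is bounded. Repeated reweighting has been studied in sparse regression by Zou and Li (2008), Candès, Wakin and Boyd (2008), Zhang (2010) and Fan, Xue and Zou (2014). In that setting, one step from a good initial estimator can already give the oracle properties. Grantham, Shi and Clarke (2026) propose an iteratively reweighted fused LASSO.

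Two kinds of lower bounds are close to ours. Leeb and Pötscher (2008) show that the maximal scaled risk of any sparse estimator diverges, and Pötscher and Schneider (2009) find the uniform rate of the adaptive LASSO. These results are in fixed dimension, where the divergence may be arbitrarily slow. Fan and Guan (2018, Theorems 4.1 and 4.2) prove a polynomial loss for the least squares fused LASSO on piecewise constant signals. They balance false jumps under a constant signal against bias, as we do, but their penalty has a single deterministic weight.

We allow data-dependent weights, recomputed $m$ times. For scalar coefficients, and under the assumptions of Section 2, the smallest worst-case squared error compatible with exact fusion is, up to logarithms,
$$
\frac pn\;p^{1/(3^m-1)} .
$$
The losses after one, two and three steps are thus $p^{1/2}$, $p^{1/8}$ and $p^{1/26}$. To our knowledge, no such bound was known even for $m=1$. The lower bound requires neither continuity nor monotonicity of the weight functions.

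Section 2 gives the model and the class of estimators. Section 3 treats the power weights of Ciuperca (2016), for any group size. Section 4 contains the general lower bound and the weights which attain it. The proofs are in Section 5.

## 2 Model, notations and assumptions

Consider the linear model $Y_i=\mathbb X_i^t\beta^0+\varepsilon_i$, $1\le i\le n$, with $p$ groups of size $d=1$. We take $n=pN$, and each of the vectors $\sqrt p\,e_1,\dots,\sqrt p\,e_p$ occurs $N$ times in the design. Then $n^{-1}\sum_i\mathbb X_i\mathbb X_i^t$ is the identity. With the normalized parameter $\theta\equiv\sqrt n\,\beta$, the model becomes
$$
Y_{ji}=\theta_j^0/\sqrt N+\varepsilon_{ji},\qquad 1\le j\le p,\quad 1\le i\le N. \tag{2.1}
$$
For a fixed $\tau\in(0,1)$, let $\rho_\tau(u)=u(\tau-\mathbb 1_{u<0})$ and $g_j(u)\equiv\sum_i\rho_\tau(Y_{ji}-u/\sqrt N)$.

*Edge* $j$ joins the groups $j-1$ and $j$, and $D_jx\equiv x_j-x_{j-1}$. The edge is a *jump* of $x$ if $D_jx\neq0$, and is *fused* otherwise. An interval of groups $[a,b]$ has *inner* edges $a+1,\dots,b$ and *outer* edges $a$, $b+1$. We write $\ell\equiv\log p$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb P_0$ for the probability when $\beta^0=0$. The generic constant $C$ depends only on $\tau$ and on the error law.

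For weights $w_2,\dots,w_p\in[0,\infty]$, consider
$$
\sum_{j=1}^pg_j(x_j)+\sum_{j=2}^pw_j|D_jx|,\qquad x\in\mathbb R^p. \tag{2.2}
$$
An infinite weight imposes $D_jx=0$, and we put $w_1=w_{p+1}=0$. The minimizers form a nonempty compact set which is stable under coordinatewise minimum. We always select the smallest minimizer.

An **$m$-step scheme** is a list of Borel functions $W_r:\mathbb R^r\to[0,\infty]$, $1\le r\le m$. They may depend on $n$, $p$, $\tau$ and the error law. The initial estimator $\widehat\theta^{(0)}$ is the unpenalized quantile estimator. Then $\widehat\theta^{(r)}$ minimizes (2.2) with the weights
$$
w_j^{(r)}\equiv W_r\big(D_j\widehat\theta^{(0)},\dots,D_j\widehat\theta^{(r-1)}\big),
$$
and $\widehat\beta^{(r)}\equiv\widehat\theta^{(r)}/\sqrt n$.

For the errors and the sample size we assume:

**(B1)** The errors are i.i.d., with distribution function $F$, density $f>0$, and $F(0)=\tau$. The function $\log f$ is twice continuously differentiable, with $(\log f)''\ge-\kappa$ for some $\kappa>0$.

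**(B2)** $N\ge p$, that is, $p^2\le n$.

For the weights we assume:

**(W1)** There is $M<\infty$, which may depend on $n$ and $p$, such that $W_r(x_0,\dots,x_{r-1})\le1$ whenever $\min_h|x_h|\ge M$.

**(W2)** $W_{r+1}(x_0,\dots,x_{r-1},0)\ge W_r(x_0,\dots,x_{r-1})$ for $1\le r<m$.

Assumption (B1) holds for suitably shifted Gaussian, logistic, Student and Cauchy errors. For our design, (B2) follows for large $n$ from assumption (A3) of Ciuperca (2016).

Condition (W1) says that the weights are adaptive. Condition (W2) says that the weight of an edge which has just been fused is not lowered. Both hold for the power weights $W_r=\nu_r|x_{r-1}|^{-\gamma_r}$, with any $\nu_r,\gamma_r>0$. They also hold for $W_r=W(|x_{r-1}|)$ when $W$ is nonincreasing and tends to zero. This covers the local linear approximation of the SCAD, MCP, logarithmic and capped $L_1$ penalties.

## 3 Case of power weights

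In this section the group size $d\ge1$ is arbitrary and fixed, and constants may also depend on $d$ and $\gamma$. We use one copy of the layout (2.1) for each of the $d$ coordinates. Thus $n=pdN$, and the design vectors are $\sqrt{pd}$ times the basis vectors.

Let $\widetilde\beta$ be the unpenalized quantile estimator and let $\gamma>0$. The estimator $\widehat\beta_n$ of Ciuperca (2016) is any minimizer of
$$
\sum_{i=1}^n\rho_\tau(Y_i-\mathbb X_i^t\beta)+\mu_n^{(1)}\sum_{j=1}^p\frac{\|\beta_j\|}{\|\widetilde\beta_j\|^\gamma}+\mu_n^{(2)}\sum_{j=2}^p\frac{\|\beta_j-\beta_{j-1}\|}{\|\widetilde\beta_j-\widetilde\beta_{j-1}\|^\gamma}.
$$
Let $p\asymp n^c$ with $0<c<1/2$, and let $\alpha>(c-1)/2$. Theorem 4.1 of that paper prescribes, for $h=1,2$,
$$
\mu_n^{(h)}n^{(c-1)/2-\alpha\gamma}\to0,\qquad \mu_n^{(h)}n^{(\gamma-1-c(1+\gamma))/2}\to\infty. \tag{3.1}
$$

**Theorem 3.1.** *Assume (B1) and (3.1). Let $L=\lfloor p^{1/4}\rfloor$, and let every coordinate of $\beta_j^0$ be equal to $n^\alpha+n^{-1/2}\operatorname{dist}(j,2L\mathbb Z)$. Then*
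$$
\mathbb P\Big[\|\widehat\beta_n-\beta^0\|^2\ge\frac{p^{3/2}}{50\,n}\Big]\to1 .
$$

This model satisfies assumptions (A1)–(A6) of Ciuperca (2016). One may take, for instance, $c=1/4$, $\alpha=0$, $\gamma=1$ and $\mu_n^{(1)}=\mu_n^{(2)}=n^{1/3}$. All coefficients then tend to 1. Hence the rate $(p/n)^{1/2}$ in Lemma 4.1 of that paper does not hold without a further assumption. Its proof bounds the fused weights in the term $T_3$ by means of (A5), which concerns the norms $\|\beta_j^0\|$ and not the differences.

## 4 Case of arbitrary weights

We return to $d=1$ and keep only the fused penalty. The first result shows that no choice of tuning or of weight functions removes the loss found in Theorem 3.1. It also allows the estimator some false jumps.

**Theorem 4.1.** *Assume (B1) and (B2). There are constants $C$ and $p_0$, depending only on $f$ and $\tau$, with the following property. Let $p\ge p_0$, and let the integers $m,K\ge1$ satisfy*
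$$
R\equiv(p/K)^{1/(3^m-1)}\ge\log^4p .
$$
*Consider any $m$-step scheme satisfying (W1), (W2) and*
$$
\mathbb P_0\big[\widehat\beta^{(m)}\text{ has fewer than }K\text{ jumps}\big]>p^{-3}. \tag{4.1}
$$
*Then there is a deterministic $\beta^0\in\mathbb R^p$ for which*
$$
\mathbb P\Big[\|\widehat\beta^{(m)}-\beta^0\|^2\ge\frac{R}{C\log p}\cdot\frac pn\Big]\ge1-\frac C{\log p}.
$$
*The same bound holds for every estimator which is fused wherever $\widehat\beta^{(m)}$ is fused, in particular after refitting.*

For $K=1$, condition (4.1) is much weaker than consistent recovery of the ties. It concerns a single parameter value and asks only for probability $p^{-3}$.

The exponent can be understood as follows. A weight which depends on $k$ neighbouring groups cannot detect a slope of order $k^{-3/2}$. To avoid a loss $R$ on such a slope, weights of size at most $Rk^{3/2}$ must occur regularly, and they then also occur under a constant parameter. With such weights, the next estimator depends on about $R^2k^3$ neighbouring groups. Exact fusion requires this range to reach $p$.

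We now give weights which attain the bound. With $R=p^{1/(3^m-1)}$, put
$$
a_r\equiv R^{(3^r-1)/2},\qquad\lambda_r\equiv\ell a_r,\qquad t_r\equiv\ell/a_r,
$$
and
$$
W_r(x_0,\dots,x_{r-1})\equiv\lambda_r\,\mathbb 1\{|x_h|\le t_h\text{ for all }h<r\}. \tag{4.2}
$$
These are capped $L_1$ weights as in Zhang (2010), with a level and a threshold which change at each step. They satisfy (W1) and (W2), and they do not depend on $f$.

**Theorem 4.2.** *Assume (B1), (B2), $p\ge p_0(f,\tau)$ and $R=p^{1/(3^m-1)}\ge\log^4p$. For every $\beta^0\in\mathbb R^p$, the scheme (4.2) has the following properties with probability at least $1-p^{-5}$.*

*(i) We have $\max_j|\widehat\beta_j^{(m)}-\beta_j^0|^2\le n^{-1}R\log^8p$, and hence $\|\widehat\beta^{(m)}-\beta^0\|^2\le(p/n)R\log^8p$.*

*(ii) If every nonzero difference satisfies $|D_j\beta^0|\ge2n^{-1/2}\log p$, then $\widehat\beta^{(m)}$ has exactly the jumps of $\beta^0$. It equals the unpenalized quantile estimator computed with the true ties known.*

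**Corollary 4.1.** *Assume (B1) and (B2), let $p$ be large, and put $m_p\equiv\log_3(\log p/\log\log p)$.*

*(i) The scheme (4.2), with a suitable $m=m_p+O(1)$, has property (ii) of Theorem 4.2 and squared error at most $(p/n)\log^{24}p$. This holds for every $\beta^0$, with probability at least $1-p^{-5}$.*

*(ii) Fix $b>0$. Suppose that an $m$-step scheme satisfies (W1), (W2) and (4.1) with $K=1$. If its squared error is at most $(p/n)\log^bp$ with probability at least $1/2$ for every $\beta^0$, then $m\ge m_p-C_b$, where $C_b$ depends only on $b$.*

**Remark 4.1.** One may wish to begin with a non-adaptive fused LASSO, $W_1\equiv\omega$. Theorem 4.1 remains true for every $\omega$, provided that $W_2,\dots,W_m$ satisfy (W1) and are infinite when their last argument is zero. Power weights have both properties.

**Remark 4.2.** Selection of zero coefficients has no such polynomial price in this layout. One adaptive step, with weight $\infty$ on $|x_j|$ if $|\widehat\theta_j^{(0)}|\le\ell$ and weight $0$ otherwise, is hard thresholding. It loses a factor $O(\log^2p)$.

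**Remark 4.3.** Theorem 4.1 concerns reweighting schemes and not all estimators. For example, cut the chain where $|D_j\widehat\theta^{(0)}|>\ell$, and pool a piece only if the range of $\widehat\theta^{(0)}$ on the whole piece is at most $\ell$. This rule recovers the ties of Theorem 4.2(ii) and loses a factor $O(\log^2p)$, but it is not a reweighting scheme. We do not treat repeated reweighting for $d\ge2$, or weight functions which depend on the position $j$.

## 5 Proofs

Throughout, $p$ is large enough. We begin with facts used in all the proofs.

The right derivative of $g_j$ is the nondecreasing function
$$
\psi_j(u)\equiv N^{-1/2}\sum_i\big(\mathbb 1\{Y_{ji}\le u/\sqrt N\}-\tau\big).
$$
The mean of $\psi_j(\theta_j^0+v)$ is $\phi(v)\equiv\sqrt N\,(F(v/\sqrt N)-\tau)$. Let $f_0$ and $f_1$ be the minimum and the maximum of $f$ on $[-1,1]$. The function $\phi$ is continuous and increasing, and
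$$
f_0\le\phi(v)/v\le f_1\qquad\text{for }0<|v|\le\sqrt N. \tag{5.1}
$$

Put $Z_j\equiv N^{-1/2}\sum_i(\log f)'(\varepsilon_{ji})$. For an interval $J$, let $Y_J$ be its observations and $\varphi$ their joint density. For $v\in\mathbb R^J$, the array $Y_J+v/\sqrt N$ is obtained by adding $v_j/\sqrt N$ to every observation of group $j$. By (B1) and Taylor's formula, for all $v$,
$$
\frac{\varphi(Y_J+v/\sqrt N)}{\varphi(Y_J)}\ge\exp\Big(\sum_{j\in J}v_jZ_j-\frac\kappa2\|v\|^2\Big). \tag{5.2}
$$
For deterministic $v$, the left side has mean one. Thus $\mathbb E\exp(\sum v_jZ_j)\le\exp(\kappa\|v\|^2/2)$, and for $x>0$,
$$
\mathbb P\Big[\pm\sum_{j\in J}v_jZ_j>x\Big]\le\exp\Big(-\frac{x^2}{2\kappa\|v\|^2}\Big). \tag{5.3}
$$

Let $\Omega$ be the event that, for all intervals $J$,
$$
\sup_{v\in\mathbb R}\Big|\sum_{j\in J}\big(\psi_j(\theta_j^0+v)-\phi(v)\big)\Big|\le2\sqrt{|J|\ell},\qquad\Big|\sum_{j\in J}Z_j\Big|\le4\sqrt{\kappa|J|\ell}. \tag{5.4}
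$$
The empirical distribution function $F_k$ of $k$ i.i.d. variables satisfies $\mathbb P[\sqrt k\sup|F_k-F|>x]\le2e^{-2x^2}$ (Massart, 1990). Together with (5.3), this gives $\mathbb P[\Omega^c]\le4p^{-6}$.

Let $T$ be a minimizer of (2.2). The optimality conditions give numbers $s_j\in[\psi_j(T_j-),\psi_j(T_j)]$ and $z_1,\dots,z_{p+1}$ such that, for all $a\le b$,
$$
|z_j|\le w_j,\qquad z_j=w_j\operatorname{sign}(D_jT)\ \text{ at every jump},\qquad\sum_{j=a}^bs_j=z_{b+1}-z_a. \tag{5.5}
$$
We will apply (5.5) to level sets of $T$, as in Zhang and Chatterjee (2022).

**Lemma 5.1.** *Let $C_0=\max(1,3/f_0)$. Suppose that the outer edges of an interval $S$ have weights at most $\omega\le p^{1/4}$. On $\Omega$, for all $j\in S$,*
$$
\min_S\theta^0-C_0(\sqrt\ell+\omega)\le T_j\le\max_S\theta^0+C_0(\sqrt\ell+\omega).
$$
*In particular, every minimizer of $g_j$ is within $C_0\sqrt\ell$ of $\theta_j^0$.*

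**Proof.** Let $u$ be the upper bound, and suppose that $[a,b]$ is a maximal subinterval of $S$ on which $T>u$. Then $z_a\ge-\omega$ and $z_{b+1}\le\omega$, so $\sum_{j=a}^bs_j\le2\omega$. But (5.1) and (5.4) give $s_j\ge\psi_j(u)>2\omega$ for every $j\in[a,b]$, a contradiction. The lower bound is symmetric. $\blacksquare$

The assertions of Remarks 4.2 and 4.3 follow from the last statement of the lemma, since a pooled quantile lies between the extreme group quantiles.

### 5.1 Result proof for power weights

**Proof of Theorem 3.1.** We work on the event that $\Omega$ holds for all $d$ coordinates. Put $\eta=n^{\alpha+1/2}$ and $\nu_h=\mu_n^{(h)}n^{(\gamma-1)/2}$. Conditions (3.1) become
$$
\nu_h\eta^{-\gamma}\sqrt p\to0,\qquad\nu_hp^{-(1+\gamma)/2}\to\infty.
$$
In the normalized parameter, the objective is
$$
Q(x)=\sum_{j,k}g_{jk}(x_{jk})+\sum_jv_j\|x_j\|+\sum_jw_j\|D_jx\|,
$$
with $v_j=\nu_1\|\widetilde\theta_j\|^{-\gamma}$ and $w_j=\nu_2\|D_j\widetilde\theta\|^{-\gamma}$. Since $\eta/\sqrt p\to\infty$, Lemma 5.1 gives $\|\widetilde\theta_j\|\ge\eta/2$ and $\|D_j\widetilde\theta\|\le C\sqrt\ell$. Hence $v_j\le1$ and $w_j\ge\lambda$, for a deterministic $\lambda$ with $\lambda/\sqrt p\to\infty$.

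By (5.1) and (5.4), $|\psi_{jk}|\le CL$ on $[\eta-2L,\eta+2L]$. Moreover, $\psi_{jk}\ge1$ to the right of this interval and $\psi_{jk}\le-1$ to its left. Therefore
$$
g_{jk}(\eta)-g_{jk}(u)+|u-\eta|\le CL^2\qquad\text{for all }u\in\mathbb R.
$$
Comparing $Q(\widehat\theta)$ with the value of $Q$ at the constant vector $\eta$, we obtain $\lambda\sum_j\|D_j\widehat\theta\|\le CpL^2$. So $\sum_j\|D_j\widehat\theta\|=o(p)$.

Consider the intervals $[hL,(h+1)L-1]\subset[1,p]$, with $h$ an integer. On all but $o(p/L)$ of them, the first coordinate of $\widehat\theta$ varies by at most $L/10$. On each of them, the first coordinate of $\theta^0$ is linear with slope $\pm1$. Its root mean square distance from any constant is thus at least $\sqrt{(L^2-1)/12}\ge L/4$. Since $1/4-1/10>1/7$, we get
$$
\|\widehat\theta-\theta^0\|^2\ge(1-o(1))\,pL^2/49\ge p^{3/2}/50. \qquad\blacksquare
$$

### 5.2 Result proofs for arbitrary weights: lower bound

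We use the dynamic programming description of the fused LASSO (Johnson, 2013). Write $[x]_w$ for the projection of $x$ on $[-w,w]$. If $G$ is convex and coercive, the right derivative of $u\mapsto\min_x\{G(x)+w|u-x|\}$ is $[G'(u+)]_w$. Define $U_1=V_{p+1}=0$ and
$$
U_{i+1}(u)=[U_i(u)+\psi_i(u)]_{w_{i+1}},\qquad V_i(u)=[V_{i+1}(u)+\psi_i(u)]_{w_i}. \tag{5.6}
$$
Minimizing (2.2) over all coordinates except the $i$th gives a convex function with right derivative $U_i+\psi_i+V_{i+1}$. The smallest minimizer $T$ therefore satisfies
$$
T_i=\inf\{u:\ U_i(u)+\psi_i(u)+V_{i+1}(u)\ge0\}. \tag{5.7}
$$

**Proof of Theorem 4.1.**

*Step 1: the scales.* Let $C_1=2f_1+3$ and $q=\lceil C_2\ell\rceil$, where $C_2$ depends only on $\tau$ and is fixed in Step 3. Given $A\ge1$, put $k_0=1$. For $r\ge1$, with $k=k_{r-1}$, define
$$
\delta=(k^3\ell)^{-1/2},\quad L=\lceil A/\delta\rceil,\quad\lambda=C_1AL,\quad B=\lceil\lambda^2\rceil,\quad k_r=k+3qB. \tag{5.8}
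$$
We omit the index $r$ on $\delta$, $L$, $\lambda$ and $B$. We have $k_r\le C_3A^4\ell^2k_{r-1}^3$, with $C_3\ge1$ independent of $A$. Choose
$$
A^2=\frac{R}{\ell\sqrt{2C_3}} .
$$
Then $\ell\le A\le p^{1/4}$. By induction, $2k_r\le R^{3^r-1}\le p/K$ for $1\le r\le m$. Note also that $Ak\le L\le k_r$.

*Step 2: the induction hypothesis.* Let $I_j(k)\equiv[j-k,j+k-1]$. We only consider such windows when they lie in $[1,p]$. The scheme can be run on the data of any interval, with the same functions $W_r$. Adding a constant to all observations changes neither the differences nor the weights.

Say that step $r$ is *local* if there is a Borel set $\mathcal G_r\subset\mathbb R^{2k_rN}$, invariant under addition of a common constant, such that:

- $\mathbb P_0[Y_{I_j(k_r)}\notin\mathcal G_r]\le k_r^2p^{-5}$;
- if $Y_{I_j(k_r)}\in\mathcal G_r$, then $D_j\widehat\theta^{(0)},\dots,D_j\widehat\theta^{(r)}$ are the same for the runs on all intervals containing $I_j(k_r)$.

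Step $0$ is local, with $\mathcal G_0$ the whole space.

Suppose that step $r-1$ is local, and use the notation (5.8). Let $\bar w_j$ be the step-$r$ weight of edge $j$ in the run on $I_j(k)$ alone. It is a function of $Y_{I_j(k)}$ which does not depend on $j$ and is invariant under a common shift. Put
$$
\pi\equiv\mathbb P_0[\bar w_j\le\lambda].
$$
We show in Step 3 that step $r$ is local if $\pi>1/(L\ell)$. We show in Step 4 that the conclusion of the theorem holds otherwise.

*Step 3: the case $\pi>1/(L\ell)$.* A *cell* is a set of $3B$ consecutive indices, divided into three thirds. Call it *positive at $u$* if
$$
\sum_{i=a}^{b-1}\psi_i(u)>2\lambda
$$
for all $a$ in its first third and all $b$ in its last third. Call it *negative at $u$* if all these sums are less than $-2\lambda$.

Under $\mathbb P_0$, the variables $\psi_i(0)$ are i.i.d. and centred, with variance at most $1/4$. By Kolmogorov's inequality, all terminal partial sums of the first third are at most $\sqrt B$ in absolute value, with probability at least $3/4$. The same holds for the initial partial sums of the last third. By the central limit theorem for the binomial law, the sum over the middle third exceeds $4\sqrt B$ with probability bounded away from zero. These three events are independent, and $\sqrt B\ge\lambda$. So a cell is positive at $0$ with probability at least some $c_0(\tau)>0$. The same argument applies to negative cells.

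Divide each of $[j-3qB,j-1]$ and $[j+1,j+3qB]$ into $q$ cells. Define $\mathcal G_r$ by the following conditions.

- **(a)** $Y_{I_i(k)}\in\mathcal G_{r-1}$ for all $i$ with $|i-j|\le3qB$.
- **(b)** Every third of every cell contains an index $i$ with $\bar w_i\le\lambda$.
- **(c)** For some $u_0\in\mathbb R$, each side of $j$ has a cell which is positive at $u_0$ and a cell which is negative at $u_0$.

These conditions involve only $Y_{I_j(k_r)}$ and are invariant under a common shift. By right continuity, $u_0$ can be taken rational, so $\mathcal G_r$ is Borel.

Under $\mathbb P_0$, condition (a) fails with probability at most $2k_rk^2p^{-5}$. Each third contains at least $B/(2k)$ indices with disjoint windows, and
$$
\frac{\pi B}{2k}\ge\frac{A^2L}{2k\ell}\ge\frac{\ell^2}2 .
$$
So (b) fails with probability at most $6qe^{-\ell^2/2}$. Taking $u_0=0$, condition (c) fails with probability at most $4(1-c_0)^q\le p^{-6}$, for a suitable $C_2$. Since $k_r\ge3k^2$, the sum of the three bounds is at most $k_r^2p^{-5}$.

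Now assume (a)–(c), and compare the runs on two intervals containing $I_j(k_r)$. By (a), they have the same differences at edge $j$ up to step $r-1$. They also have the same step-$r$ weights $w_i=\bar w_i$ for $|i-j|\le3qB$. On these indices, their sequences $U_i(u)$ obey the same order-preserving recursion (5.6).

Let $u\ge u_0$. By (b) and (c), there are indices $a<b\le j-1$ in one cell with $w_a,w_b\le\lambda$ and $\sum_{i=a}^{b-1}\psi_i(u)>2\lambda$. Suppose that the smaller of the two sequences stays strictly below $w_i$ for all $a<i\le b$. It then satisfies $U_{i+1}\ge U_i+\psi_i$ at each of these steps, so
$$
U_b>-\lambda+2\lambda\ge w_b,
$$
which is impossible. Hence it equals $w_i$ for some $a<i\le b$. The larger sequence then equals $w_i$ too, and they agree from that index up to $j$.

For $u<u_0$, a negative cell gives the same conclusion at the lower endpoints $-w_i$. Thus $U_{j-1}$ and $U_j$ are the same functions in both runs. The cells on the right give the same result for $V_j$ and $V_{j+1}$. By (5.7), both runs have the same $D_j\widehat\theta^{(r)}$. So step $r$ is local.

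We also record that, for the run on the whole chain,
$$
Y_{I_j(k_r)}\in\mathcal G_r\quad\Longrightarrow\quad\widehat\theta^{(r)}\text{ is not constant on }I_j(k_r). \tag{5.9}
$$
Indeed, suppose that it equals $u$ there. If $u>u_0$, take $a,b$ as above. Then (5.5) gives the contradiction
$$
2\lambda<\sum_{i=a}^{b-1}\psi_i(u_0)\le\sum_{i=a}^{b-1}s_i=z_b-z_a\le2\lambda .
$$
If $u\le u_0$, then $s_i\le\psi_i(u_0)$, and a negative cell gives a contradiction in the same way.

*Step 4: the case $\pi\le1/(L\ell)$.* Cut $[1,p]$ into consecutive segments $S_0,S_1,\dots$ of length $L$, the last one possibly shorter. Define
$$
\theta_j^0\equiv(M+3A)\,\mathbb 1\{h\text{ odd}\}+\delta\,(j-1-hL),\qquad j\in S_h .
$$
Each segment carries a ramp of slope $\delta$ and height less than $A$.

We claim that, on $\Omega$, the edges between segments have weights at most $A/(2C_0)$ at every step. This holds at step $0$, where all weights vanish. At any step where it holds, Lemma 5.1 shows that the estimate on each segment is within $A$ of the range of $\theta^0$ on that segment. The estimated differences between segments are then at least $M$ in absolute value. By (W1), the next weights of these edges are at most $1\le A/(2C_0)$. The claim follows by induction.

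At every step, all coordinate errors are therefore at most $2A$. By (5.1) and (5.4), $|s_j|\le2f_1A+2\sqrt\ell$. Summing (5.5) from the beginning of a segment, we find for all its inner edges
$$
|z_j|\le A+L(2f_1A+2\sqrt\ell)\le\lambda .
$$
An inner edge whose weight exceeds $\lambda$ must thus be fused. By (W2), its weight exceeds $\lambda$ at the next step as well. Hence, on $\Omega$, for every inner edge of a segment,
$$
w_j^{(r)}>\lambda\quad\Longrightarrow\quad D_j\widehat\theta^{(m)}=0. \tag{5.10}
$$

Let $I_j(k)$ be contained in a segment, and put
$$
\mathcal B_j\equiv\{Y_{I_j(k)}\notin\mathcal G_{r-1}\}\cup\{\bar w_j\le\lambda\}.
$$
Under any constant parameter, this event has probability at most $\pi+p^{-3}$.

Apply (5.2) on $I_j(k)$ with $v_i=\theta_i^0-\theta_j^0$. The numerator in (5.2) is then the density under the constant parameter $\theta_j^0$, and $\|v\|^2\le2k^3\delta^2=2/\ell$. By (5.3) with $x=\sqrt{12\kappa}$, the ratio is at least $e^{-x-\kappa}$ outside an event of probability $p^{-3}$. Consequently, under $\theta^0$,
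$$
\mathbb P[\mathcal B_j]\le e^{x+\kappa}(\pi+p^{-3})+p^{-3}\le\frac C{L\ell}.
$$

Call a segment of length $L$ *good* if none of its events $\mathcal B_j$ occurs. Each one is good with probability at least $1-C/\ell$. By Markov's inequality, with probability at least $1-C/\ell$, the event $\Omega$ holds and at least half of these segments are good. There are then at least $p/(4L)$ good segments.

In a good segment, $w_j^{(r)}=\bar w_j>\lambda$ whenever $I_j(k)$ lies in the segment. By (5.10), $\widehat\theta^{(m)}$ is constant on $L'\ge L-2k\ge L/2$ consecutive groups. Any vector which is constant on these groups has squared error there at least
$$
\delta^2L'(L'^2-1)/12\ge\delta^2L^3/128\ge A^2L/128 .
$$
The total squared error is at least $pA^2/512\ge pR/(C\ell)$. Dividing by $n$ gives the conclusion of the theorem, including its last assertion.

*Step 5: conclusion.* Suppose that the case of Step 4 occurs for no $r\le m$. Then Step 3 applies successively for $r=1,\dots,m$. Since $2k_m\le p/K$, the chain contains $K$ disjoint windows of length $2k_m$. Under $\mathbb P_0$, the data of all these windows belong to $\mathcal G_m$ with probability at least $1-Kk_m^2p^{-5}\ge1-p^{-3}$. By (5.9), $\widehat\theta^{(m)}$ then has at least $K$ jumps. This contradicts (4.1). $\blacksquare$

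**Proof of Remark 4.1.** Keep the same $A$. If $\omega\le A/(2C_0)$, the claim at the beginning of Step 4 still holds, and the proof is unchanged.

Otherwise take $\theta_j^0=(-1)^jA'$, with $A'=A/(4f_1C_0)$, and let $T=\widehat\theta^{(1)}$. On $\Omega$, Lemma 5.1 applied to $[1,p]$ gives $|T_j-\theta_j^0|\le3A'$. Hence
$$
|s_j|\le3f_1A'+2\sqrt\ell<A/C_0<2\omega .
$$
If edges $j$ and $j+1$ are both jumps, (5.5) shows that they have the same sign and that $s_j=0$. Then $T_j$ minimizes $g_j$, so it is within $C_0\sqrt\ell$ of $\theta_j^0$.

Four consecutive jumps would make $T$ monotone and close to $\theta^0$ on three consecutive groups, which is impossible. Thus at least $\lfloor(p-1)/4\rfloor$ edges are fused, and they stay fused at all later steps. Each contributes at least $2A'^2$ to the squared error, and each group is counted at most twice. The total is at least $pR/(C\ell)$. $\blacksquare$

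### 5.3 Result proofs for arbitrary weights: upper bound

The weights (4.2) react only to individual jumps. We must therefore exclude that an estimator follows a trend through a large number of very small jumps. The next lemma does this for every $\theta^0$. It is analogous to the classical fact that the convex minorant of a random walk has logarithmically many faces (Sparre Andersen, 1954).

**Lemma 5.2.** *Fix $\theta^0$ and $\lambda,t>0$. On $\Omega$, outside an event of probability at most $4p^{-8}$, the following holds for all weight vectors simultaneously. Let $T$ be the smallest minimizer of (2.2). If all inner edges of an interval $I$ satisfy $w_j=\lambda$ and $|D_jT|\le t$, then*
$$
\max_IT-\min_IT\le C\big(\ell t+|I|\ell^2t^3\big).
$$

**Proof.** Put $q=\lceil20\ell\rceil$ and $B=c_1/(\ell t^2)$, where $c_1>0$ satisfies $4\sqrt{\kappa c_1}+11\kappa c_1\le1/10$. Fix an interval $J=[a,b]$ with $|J|\le B$, and two signs $\sigma,\sigma'$. For data $y$ on $J$, consider the convex function
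$$
H_y(x)=\sum_{j=a}^bg_j(x_j)+\lambda\sum_{j=a+1}^b|D_jx|+\lambda\sigma x_a-\lambda\sigma'x_b .
$$
Let $E$ be the set of $y$ such that:

- $H_y$ has a smallest minimizer $X=X(y)$, with exactly $q$ jumps, all of size at most $t$;
- the second inequality of (5.4) holds on all subintervals of $J$.

The first condition is semialgebraic, so $E$ is Borel. We show that $\mathbb P[Y_J\in E]\le p^{-10}$, using a map which doubles all the jumps.

For $y\in E$, put $v_j=X_j-X_a$ and $\Phi(y)=y+v/\sqrt N$. The fit $X+v$ for the data $\Phi(y)$ has the same residuals as the fit $X$ for $y$. It also has the same jumps, with the same signs. Hence, for all small $h\in\mathbb R^J$,
$$
H_{\Phi(y)}(X+v+h)-H_{\Phi(y)}(X+v)=H_y(X+h)-H_y(X).
$$
For a convex function, being the smallest minimizer is a local property. So $X(\Phi(y))=X+v$. Subtracting from this vector its first coordinate gives $2v$. Thus $\Phi(y)$ determines $v$, and then $y$. The map $\Phi$ is injective on $E$.

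The value of $X$ on each of its $q+1$ constant blocks is $\sqrt N$ times an observation of that block. Otherwise $H_y$ would be affine, hence constant, under small shifts of the block, and $X$ would not be the smallest minimizer.

Partition $E$ into finitely many Borel pieces, according to the blocks and to the first such observation in each block. On each piece, $\Phi(y)=y+Py$ for a linear map $P$. The entries of $Py$ on a block equal the selected observation of that block minus the selected observation of the first block. So $P^2=P$ and $P$ has rank $q$. The Jacobian of $\Phi$ is therefore $2^q$.

The vector $v$ is a combination of $q$ indicators of subintervals of $J$, with coefficients at most $t$ in absolute value. Thus, on $E$,
$$
\Big|\sum_jv_jZ_j\Big|+\frac\kappa2\|v\|^2\le4qt\sqrt{\kappa B\ell}+\frac\kappa2Bq^2t^2\le\frac q{10}.
$$
By injectivity and (5.2),
$$
1\ge\int_{\Phi(E)}\varphi=2^q\int_E\varphi(\Phi(y))\,dy\ge2^qe^{-q/10}\,\mathbb P[Y_J\in E].
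$$
Hence $\mathbb P[Y_J\in E]\le e^{-q/2}\le p^{-10}$. We exclude these events for the at most $4p^2$ choices of $(a,b,\sigma,\sigma')$.

Now let $T$ and $I$ be as in the statement, and let $j_1<\dots<j_\nu$ be the jumps among the inner edges of $I$. Suppose that $j_{i+q+1}-j_i\le B$ for some $i$. Take $a=j_i$, $b=j_{i+q+1}-1$, $\sigma=\operatorname{sign}D_aT$ and $\sigma'=\operatorname{sign}D_{b+1}T$.

Near $T$, and as a function of the coordinates in $J=[a,b]$, the objective (2.2) differs from $H_{Y_J}$ by a constant. So the restriction of $T$ to $J$ is the smallest minimizer of $H_{Y_J}$. On $\Omega$ this gives $Y_J\in E$, which has been excluded.

Consequently $\nu\le(q+1)(1+|I|/B)$. The range of $T$ on $I$ is at most $\nu t$, and the lemma follows. $\blacksquare$

**Proof of Theorem 4.2.** We have $a_0=1$, $a_r=Ra_{r-1}^3$ and $a_m=\sqrt p$. The condition $R\ge\ell^4$ implies $3^m\le\ell$. We work on $\Omega$, outside the exceptional events of Lemma 5.2 for $(\lambda_r,t_r)$, $1\le r<m$. This event has probability at least $1-p^{-5}$.

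*(i)* Put $e_r=\max_j|\widehat\theta_j^{(r)}-\theta_j^0|$ and $\Delta=\ell^3\sqrt R$. Since $R\le\sqrt p$, we have $\Delta=o(\sqrt N)$. Lemma 5.1 gives $e_0\le C_0\sqrt\ell$.

Fix $r\ge1$, and let $L=\lceil\sqrt R\,a_{r-1}^3/\ell^2\rceil$. Since $\sqrt R\ge\ell^2$,
$$
\lambda_r/L\le\Delta,\qquad\ell t_{r-1}+L\ell^2t_{r-1}^3\le3\Delta. \tag{5.11}
$$
The edges with weight zero at step $r$ cut the chain into pieces. Fix a group $j$, let $S$ be its piece, and put $I=S\cap[j-L,j+L]$.

By (4.2), the inner edges of $I$ satisfy $|D_i\widehat\theta^{(r-1)}|\le t_{r-1}$. If $r\ge2$, they also had weight $\lambda_{r-1}$ at step $r-1$. Lemma 5.2 and (5.11) then bound the range of $\widehat\theta^{(r-1)}$ on $I$ by $C\Delta$. If $r=1$, this range is at most $2Lt_0\le C\Delta$. In both cases,
$$
|\theta_i^0-\theta_j^0|\le2e_{r-1}+C\Delta,\qquad i\in I. \tag{5.12}
$$

Let $u=\max_I\theta^0+3\Delta/f_0$. By (5.1), (5.4) and (5.11), $\psi_i(u)>2\Delta\ge2\lambda_r/L$ for all $i\in I$.

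Suppose that $\widehat\theta_j^{(r)}>u$. Let $J$ be the maximal subinterval of $S$ containing $j$ on which $\widehat\theta^{(r)}>u$. Then $s_i>2\lambda_r/L$ on $J\cap I$. There are two possibilities.

- If $J\subset I$, then $\sum_Js_i>0$. But $z\ge0$ at the left outer edge of $J$ and $z\le0$ at the right one, so (5.5) gives $\sum_Js_i\le0$.
- If $J\not\subset I$, then $|J\cap I|\ge L$ and $\sum_{J\cap I}s_i>2\lambda_r$. This contradicts (5.5), since all weights are at most $\lambda_r$.

So $\widehat\theta_j^{(r)}\le u$. The lower bound is symmetric. With (5.12), we obtain $e_r\le2e_{r-1}+C\Delta$. Since $2^m\le\ell^{\log_32}$, it follows that
$$
e_m\le C2^m\Delta\le\ell^4\sqrt R .
$$

*(ii)* All nonzero differences of $\theta^0$ are at least $2\ell$ in absolute value, and $e_0\le C_0\sqrt\ell$. Hence $|D_j\widehat\theta^{(0)}|>t_0=\ell$ exactly at the true jumps. These edges have weight zero at every step.

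We show by induction that every other edge has weight $\lambda_r$ at step $r$. This is true for $r=1$. Assume it for $r$, and let $S$ be a maximal constant block of $\theta^0$, with value $\vartheta$.

Suppose that $T=\widehat\theta^{(r)}$ is not constant on $S$. Let $\vartheta+u^+$ and $\vartheta+u^-$ be its maximum and its minimum there. Let $J$ be a maximal subinterval of $S$ on which the maximum is attained. At least one outer edge of $J$ is a jump of weight $\lambda_r$. Thus (5.4) and (5.5) give
$$
|J|\,\phi(u^+)-2\sqrt{|J|\ell}\le\sum_{i\in J}s_i\le-\lambda_r. \tag{5.13}
$$
It follows that
$$
\phi(u^+)\le2\sqrt{\ell/|J|}-\lambda_r/|J|\le\ell/\lambda_r=1/a_r .
$$
Symmetrically, $\phi(u^-)\ge-1/a_r$. By (5.1), $u^+-u^-\le2/(f_0a_r)\le t_r$. So, whether or not $T$ is constant on $S$, all its differences inside $S$ are at most $t_r$. This completes the induction.

At the last step, $\lambda_m=\ell\sqrt p>2\sqrt{p\ell}$. Then (5.13) gives $u^+<0$, and symmetrically $u^->0$, which is impossible. Hence $\widehat\theta^{(m)}$ is constant on each true block. The outer weights of the block vanish, so its value is the smallest minimizer of $\sum_{j\in S}g_j$. By Lemma 5.1, this value is within $C_0\sqrt\ell$ of $\vartheta$. Adjacent blocks therefore have different values. $\blacksquare$

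**Proof of Corollary 4.1.** Write $R_m=p^{1/(3^m-1)}$, and let $m^*$ be the largest $m$ with $R_m\ge\ell^4$. Then $m^*=m_p+O(1)$. Since $3^{m+1}-1\le4(3^m-1)$, we have $R_{m^*}\le R_{m^*+1}^4\le\ell^{16}$. Theorem 4.2 with $m=m^*$ gives (i).

For (ii), there is nothing to prove if $m>m^*$. If $m\le m^*$, Theorem 4.1 gives $R_m\le C\ell^{b+1}\le\ell^{b+2}$. Therefore $3^m\ge\ell/((b+2)\log\ell)$, which is the claim. $\blacksquare$
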